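\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\title{\bf How many peers never get the file?\\
The final size of a closed BitTorrent-like epidemic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the closed dissipative file-sharing network of Kesidis,
Konstantopoulos and Sousi. A file has a fixed number $n\ge2$ of chunks.
Among $N$ peers, $m$ start with the file and the others with nothing, where
$m\to\infty$ and $\limsup m/N<1$. Pairs of peers download at rate $\beta/N$
and swap at rate $\gamma/N$, and peers with the whole file eventually leave.
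Suppose that $\beta\le\gamma<\beta n/(n-1)$. We prove that the number of
peers who never get the file has order $Nm^{-(n-1)/2}$, plus $\log N$ if
$n=3$, whenever this quantity diverges, and we find its limit law. The
number is bounded in probability exactly when $n\ge4$ and $m$ is at least of
order $N^{2/(n-1)}$. For two chunks and $\gamma>2\beta$ the order is
$Nm^{-\beta/\gamma}$ instead, so that faster swapping strands more peers.

\vspace*{2mm}\noindent
{\footnotesize {\em Keywords and phrases.} {\sc peer-to-peer networks, final
size, diffusion approximation, multi-species annihilation}}

\noindent
{\footnotesize {\em AMS subject classifications.} Primary 60F05, 90B15;
secondary 60J27, 92D30}
\end{abstract}

\section{Introduction}

When a popular file is released, many peers ask for it at once, and those who
obtain it soon leave. Some may be left behind with nobody to serve them.
Kesidis, Konstantopoulos and Sousi \cite{KKS} introduced a Markov model in
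which peers download and swap the chunks of a file at mass-action rates.
With one chunk and no arrivals it is the SIR epidemic, and a positive
fraction of the peers never gets the file. With several chunks, they
observe that the chain has many absorbing states. We ask at which of these
it stops: how many peers are stranded, and how does this depend on the
numbers of chunks and of seeds?

The fluid limit of \cite{KKS} does not settle this. With swaps and at least
two chunks, its solution from a symmetric start tends to zero. The stranded
peers come from random imbalances between the chunks, and these must be
followed over times that grow with the population.

Let there be $N$ peers, of whom $m$ are seeds and the rest are empty, with
$m\to\infty$ and $\limsup m/N<1$. Suppose that the download rate $\beta$ and
the swap rate $\gamma$ satisfy $\beta\le\gamma<\beta n/(n-1)$, where $n$ is
the number of chunks. We show that the number stranded has order
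$Nm^{-(n-1)/2}$, plus $\log N$ if $n=3$, when this diverges, and that it is
bounded in probability otherwise. Thus chunks can replace seeds: for
$n\ge4$, order $N^{2/(n-1)}$ seeds are necessary and sufficient to serve all
but boundedly many peers. The upper restriction on $\gamma$ cannot simply be
dropped. For $n=2$ and $\gamma>2\beta$ we find the larger order
$Nm^{-\beta/\gamma}$.

Later work on this model \cite{FKT,GKAF} deals with the equilibria and the
control of its ODE. Symmetry breaking between chunks is known to destabilise
open swarms \cite{HZ,NRE}, and Norros, Prabhu and Reittu \cite{NPR} traced
the imbalance in a flash crowd to a P\'olya urn. Massouli\'e and Vojnovi\'c
\cite{MV} counted stranded peers in a related closed system in which every
peer starts with just one chunk missing. They showed that the number falls
geometrically with $n$, and reaches order $\log\log N$ once $n$ exceeds a
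multiple of $\log N$.

The closest work is in statistical physics. If every peer lacks one chunk and
seeds are ignored, swapping is the multi-species annihilation process of
ben-Avraham and Redner \cite{bAR}. Hilhorst et al.\ \cite{HDWT} solved its
rate equations. They obtained the product formula \eqref{prod} below, and
noted that a small random perturbation of a balanced state leaves a product
of gaps. From a formal expansion of the fluctuations, Ben-Naim and
Krapivsky \cite{BK} predicted $\sqrt N$, $\log N$ and $O(1)$ survivors for
two, three and more species. The critical value three is therefore theirs.
Our results are rigorous, cover the whole swarm from the moment of release,
and include limit laws. The dependence on seeds and the effect of fast swaps
both come from peers who lack more than one chunk, and so have no counterpart
in the annihilation process.

Section \ref{model} recalls the model and Section \ref{results} states the
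results. Section \ref{ode} studies the ODE and its linearisation. Section
\ref{diff} extends the diffusion approximation to long times, and Section
\ref{end} completes the proofs. Open problems are in Section \ref{final}.
One sign calculation is left to the Appendix.

\section{The stochastic model}\label{model}

\subsection{Interactions}
Fix $n\ge2$ and $\beta,\gamma,\delta>0$, and let $F=\{1,\dots,n\}$. A peer is
labelled by the set $A\subset F$ of chunks it holds. It is a \emph{seed} if
$A=F$ and a \emph{leecher} otherwise. There are three kinds of transition.
\begin{enumerate}
\item {\bf Download.} For each pair of peers with labels $A\subsetneq B$, at
rate $\beta/N$, the first copies a uniformly chosen chunk of $B\setminus A$.
\item {\bf Swap.} For each unordered pair of peers with incomparable labels,
at rate $\gamma/N$, each copies a uniformly chosen chunk that it lacks and
the other holds. The two choices are independent.
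\item {\bf Departure.} Each seed leaves at rate $\delta$.
\end{enumerate}
Let $X^A_t$ be the number of peers labelled $A$. Initially there are $m=m_N$
seeds and $N-m$ empty peers, and throughout we assume that
\[
m\to\infty,\qquad \limsup_{N\to\infty} m/N<1 .
\]
This is the closed dissipative network of \cite{KKS}, in the scaling of their
fluid limit. After finitely many transitions no seed remains and all
remaining peers have the same label. Their number is denoted by $L_N$.

\subsection{Notation}
We write $A+j$ and $A-j$ for adding and removing a chunk, $e_A$ for the unit
vectors, and $|\cdot|$ for the $\ell^1$ norm or the associated operator norm.
\emph{Layer} $k$ consists of the labels of size $k$. Layer $n-1$ is the
\emph{last layer}, and labels in lower layers are \emph{young}. Let $\HH$ be
the space of vectors supported on the last layer with coordinate sum zero,
and $\Pi$ the orthogonal projection onto it. Positive constants $c,C$, and
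those implied by $O(\cdot)$, may change from line to line. They never depend
on $N$ or on time.

Put $\kappa(A,B)=\beta$ if $A\subsetneq B$, $\kappa(A,B)=\gamma$ if $A,B$ are
incomparable, and $\kappa(A,B)=0$ if $B\subset A$. The drift of $X/N$ is
$v(X/N)$, where
\begin{equation}\label{drift}
v(x)=q(x)-\delta x^Fe_F,\qquad
q(x)=\sum_{A}\sum_{B\not\subset A}\frac{\kappa(A,B)x^Ax^B}{|B\setminus A|}
\sum_{j\in B\setminus A}(e_{A+j}-e_A).
\end{equation}
Thus $d(X_t/N)=v(X_t/N)\,dt+dM_t$, where $M$ is a martingale with jumps of
size at most $4/N$. Its predictable covariation is
$N^{-1}\Gamma(X_t/N)\,dt$, with $\Gamma(x)=\Gamma_0(x)+\delta x^Fe_Fe_F^\top$.
Here $\Gamma_0(x)$ is the sum of $\zeta\zeta^\top$ over the jumps $\zeta$ made
by downloads and swaps, weighted by their rates. It is a homogeneous
quadratic in $x$, and each of its terms involves a nonempty label.

\section{The number of stranded peers}\label{results}

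Let $G_1>\dots>G_n$ be $n$ independent standard normal variables arranged in
decreasing order, and put
\[
\Xi_n=\prod_{j=2}^n(G_1-G_j).
\]

\begin{theorem}\label{main}
Suppose that $\gamma<\beta n/(n-1)$, and let
\[
\ell_N=Nm^{-(n-1)/2}+\one(n=3)\log N+1 .
\]
\begin{enumerate}
\item[(a)] The sequence $L_N/\ell_N$ is tight.
\item[(b)] Suppose that $\ell_N\to\infty$, and that $\gamma\ge\beta$ or $n=2$.
There are deterministic $c_N$, bounded away from $0$ and $\infty$, such that
$L_N/(c_N\ell_N)\Rightarrow\Xi_n$.
\item[(c)] If $n=3$ and $(m\log N)/N\to\infty$, then
$L_N/\log N\Rightarrow\frac12\Xi_3$.
\end{enumerate}
\end{theorem}

When a fixed fraction of the peers are seeds, the theorem gives $\sqrt N$ for
two chunks, $\log N$ for three, and a tight sequence for four or more. The
limit in (c) does not involve $\beta$, $\gamma$, $\delta$ or that fraction.
Applying (a), and (b) along subsequences, we get the following.

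\begin{corollary}
If $\beta\le\gamma<\beta n/(n-1)$, then $L_N$ is tight if and only if $n\ge4$
and $\liminf m/N^{2/(n-1)}>0$.
\end{corollary}

For two chunks the behaviour changes exactly at the threshold of Theorem
\ref{main}.

\begin{theorem}\label{fast}
Let $n=2$ and $\gamma>2\beta$. There are deterministic $c_N$, bounded away
from $0$ and $\infty$, such that
\[
\frac{L_N}{c_NNm^{-\beta/\gamma}}\Rightarrow\Xi_2^{\,2\beta/\gamma}.
\]
\end{theorem}

Here swaps remove the holders of chunks so quickly that empty peers remain a
positive fraction of the swarm. These tend to copy the commoner chunk, which
amplifies the imbalance. Still, no choice of positive rates strands a positive
fraction of the peers.

\begin{theorem}\label{all}
For all $n\ge2$ and $\beta,\gamma,\delta>0$ there is $\nu>0$ such that
$L_N/(Nm^{-\nu})$ is tight.
\end{theorem}

\section{Behaviour of the limiting ODE}\label{ode}

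We start the clock at $t_0=-\beta^{-1}\log(N/m)<0$, so that the swarm takes
off near time $0$. Let $x_t$ solve $\dot x=v(x)$ with $x_{t_0}=X_{t_0}/N$.
This path depends on $N$, but all estimates below are uniform. Put
$g=\gamma/\beta$. Theorems \ref{main} and \ref{fast} concern the two cases
\begin{itemize}
\item[(I)] $g<n/(n-1)$. We set $\theta=\dfrac{n-2}{n-1}$,
$p_*=\dfrac1{(n-1)\gamma}$ and $p=p_*\sum_ie_{F-i}$.
\item[(II)] $n=2$ and $g>2$. We set $\theta=1-\dfrac g2$ and
$p=\dfrac1{2\beta}\big((g-2)e_\emptyset+e_{\{1\}}+e_{\{2\}}\big)$.
\end{itemize}
For the remaining parameters, $\theta$ is a sufficiently negative constant,
chosen in Lemma \ref{lin}. In all cases $\theta<1$.

\subsection{The fluid path}
The path $x_t$ is invariant under permutations of the chunks. Let $z_k$ be
its mass in layer $k$, and put $w=z_n$ and $u=z_1+\dots+z_{n-1}$. Mass moves
from layer $k$ to layer $k+1$ at rate $z_kr_k$, where
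$r_k=\sum_B\kappa(A,B)x^B$ for any $A$ of size $k$. With
$\mu=\min(\beta,\gamma)$, we have
\begin{equation}\label{rk}
\begin{gathered}
r_0=\beta(u+w),\qquad r_{n-1}=\beta w+\gamma\sum_{l<n}\frac lnz_l,\\
r_k\ge\mu\sum_{k<l<n}z_l+\frac\gamma2z_k\one(k\ge1)\qquad(k<n).
\end{gathered}
\end{equation}
Case (I) is equivalent to $\mu>\gamma(n-1)/n$. In that case we fix
$\omega\in(0,1)$ with $(1-\omega)\mu>\gamma(n-1)/n$ and define
\[
V(x)=\sum_{A\text{ young}}\omega^{|A|}x^A .
\]

\begin{lemma}\label{path}
For $t\le1$ we have $|x_t-e_\emptyset|\le2e^{\beta t}$ and $z_0\ge c$. For
$t\ge1$ we have $c/t\le u\le|x_t|\le C/t$ and $w\le C/t^2$. In cases (I) and
(II), $|tx_t-p|\le Ct^{-c}$ for $t\ge1$.
\end{lemma}

\begin{proof}
Since $\dot z_0=-\beta z_0(u+w)$ and $u+w\le1-z_0$, we get
$1-z_0\le e^{\beta t}$. It follows that $z_0\ge(1-m/N)\exp(-e^\beta)$ for
$t\le1$. By \eqref{rk},
\begin{equation}\label{udot}
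\dot u\ge\beta z_0w+(\beta z_0-\beta w-\gamma u)u .
\end{equation}
The bracket is $\beta+O(e^{\beta t})$ for $t\le1$, and $w\ge e^{-\delta}m/N$ on
$[t_0,t_0+1]$. Hence $u\ge c(m/N)e^{-\beta t_0}=c$ at time $1$.

Now let $t\ge1$. By \eqref{udot},
$\frac d{dt}\log(z_0/u)\le\gamma u-\beta z_0$, so $z_0\le Cu$. The mass of
missing chunks, $H=\sum_k(n-k)z_k$, therefore satisfies
$\dot H=-\sum_{k<n}z_kr_k\le-cu^2\le-cH^2$. This gives $H\le C/t$. Next,
$\dot w\le(C/t-\delta)w+C/t^2$ gives $w\le C/t^2$. Finally,
$\frac d{dt}(1/u)\le\beta w/u+\gamma$ gives $u\ge c/t$, because $w$ is
integrable.

In case (I), let $y=z_0+u$. Then
$-\dot y/y=z_{n-1}r_{n-1}/y\le\beta w+\gamma\frac{n-1}nz_{n-1}$, while
$\dot V\le-(1-\omega)\sum_{k\le n-2}\omega^kz_kr_k$. By \eqref{rk} and the
choice of $\omega$,
\[
\dot V-V\frac{\dot y}y\le\beta wV-c\sum_{k\le n-2}z_k\sum_{l=k\vee1}^{n-1}z_l
\le\beta wV-\frac c2\,u\sum_{k\le n-2}z_k\le\Big(\beta w-\frac c2u\Big)V .
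\]
So $V/y\le Ct^{-c}$. It follows that
$\frac d{dt}(1/y)=z_{n-1}r_{n-1}/y^2=\gamma\frac{n-1}n+O(t^{-c})$, which proves
the last claim.

In case (II), the ratio $Y=u/z_0$ satisfies the linear equation
$\dot Y=\beta(u+w)-(\gamma/2-\beta)uY$. Hence $Y=2/(g-2)+O(t^{-c})$. The claim
follows from $\frac d{dt}(1/z_0)=\beta Y(1+w/u)$.
\end{proof}

\subsection{The linearised equation}
Let $\Phi(t,s)$ be the propagator of $\dot h=Dv(x_t)h$, and put
\[
\rho(t)=\begin{cases}e^{\beta(t-1)},&t<1,\\ t^{-\theta},&t\ge1,\end{cases}
\qquad
\chi(t)=\begin{cases}Ce^{\beta t},&t<1,\\ Ct^{-1-c},&t\ge1.\end{cases}
\]
Note that $\int\chi\le C$ and $\rho(t_0)=e^{-\beta}m/N$.

\begin{lemma}\label{lin}
There are two inner products, one used for $t<1$ and the other for $t\ge1$,
such that
\begin{equation}\label{diss}
\langle h,Dv(x_t)h\rangle\le\big(\dot\rho/\rho+\chi\big)(t)\,\langle h,h\rangle .
\end{equation}
Consequently $|\Phi(t,s)|\le C\rho(t)/\rho(s)$. In cases (I) and (II), the
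limit $\Psi(s)=\lim_{t\to\infty}t^\theta\Phi(t,s)$ exists and has range in
$\HH$. Moreover $\Psi(s)e_F=0$, and
\begin{align}
|t^\theta\Phi(t,s)-\Psi(s)|&\le\frac C{\rho(s)}\Big(\frac{s\vee1}t\Big)^c
&&(t\ge s\vee1),\label{psi1}\\
\Psi(s)&=s^\theta\big(P+O(s^{-c})\big)&&(s\ge1).\label{psi2}
\end{align}
Here $P$ is a fixed projection onto $\HH$ which kills $e_F$ and agrees with
$\Pi$ on the last layer.
\end{lemma}

\begin{proof}
Call a real eigenvalue $\lambda$ of a matrix $J$ \emph{dominant} if it is
semisimple and all other eigenvalues have smaller real part. There is then an
inner product with $\langle h,Jh\rangle\le\lambda\langle h,h\rangle$.

For $t<1$ we have $Dv(x_t)=Dv(e_\emptyset)+O(e^{\beta t})$. The matrix
$Dv(e_\emptyset)$ kills $e_\emptyset$, and for $B\ne\emptyset$ it sends $e_B$ to
\[
\frac\beta{|B|}\sum_{j\in B}(e_{\{j\}}-e_\emptyset)-\delta\one(B=F)e_F .
\]
The vectors $e_{\{j\}}-e_\emptyset$ have eigenvalue $\beta$, and modulo their
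span the eigenvalues are $0$ and $-\delta$. So $\beta$ is dominant, and
\eqref{diss} holds for $t<1$.

For $t\ge1$ we have $Dv(x_t)=-\delta e_Fe_F^\top+O(1/t)$. Outside cases (I) and
(II), this gives \eqref{diss} for the standard inner product and a
sufficiently negative $\theta$. In those two cases,
\[
Dv(x_t)=t^{-1}Dq(p)-\delta e_Fe_F^\top+O(t^{-1-c}).
\]
Let $J$ be the block of $Dq(p)$ indexed by leecher labels. We claim that
$-\theta$ is a dominant eigenvalue of $J$, with eigenspace $\HH$.

In case (I), $Je_{F-i}=-e_{F-i}-\frac1{n-1}\sum_{j\ne i}e_{F-j}$. So the last
layer is invariant, with eigenvalue $-\theta$ on $\HH$ and $-2$ on the constant
vectors. Modulo the last layer, $J$ is triangular with respect to inclusion.
Its diagonal entries there are
$-p_*\sum_i\kappa(A,F-i)\le-n\mu p_*<-1$. In case (II), $J$ acts on $\HH$ as
$\beta p^\emptyset=-\theta$. On symmetric vectors, in the coordinates $(z_0,u)$,
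it acts as
\[
\begin{pmatrix}-1&1-g/2\\1&-1-g/2\end{pmatrix},
\]
whose eigenvalues are $-2$ and $-g/2$. This proves the claim.

Write $h=(h',h^F)$. Take an inner product adapted to $J$ for $h'$, and make
$e_F$ a unit vector orthogonal to the leecher coordinates. Then
\[
\langle h,Dv(x_t)h\rangle\le\Big(-\frac\theta t+Ct^{-1-c}\Big)\langle h,h\rangle
+\frac Ct|h|\,|h^F|-\delta|h^F|^2 .
\]
The last two terms sum to at most $Ct^{-2}|h|^2$, which proves \eqref{diss}.

Let $P$ be the spectral projection of $J$ onto $\HH$, extended by $Pe_F=0$.
Take $1\le s\le t$, $|h|=1$ and $h_t=\Phi(t,s)h$, so that
$|h_t|\le C(s/t)^\theta$. From $\dot h^F_t=-\delta h^F_t+O(|h_t|/t)$ we get
$|h^F_t|\le C(s/t)^\theta(e^{-\delta(t-s)/2}+1/t)$. Also
\[
h'_t=(t/s)^Jh'+\int_s^t(t/r)^J\,O\big(r^{-1-c}|h_r|+r^{-1}|h^F_r|\big)\,dr ,
\]
and $(t/s)^{J+\theta}=P+O((s/t)^c)$. Therefore
\begin{equation}\label{star}
(t/s)^\theta\Phi(t,s)=P+O\big(s^{-c}+(s/t)^c\big).
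\end{equation}
For any $s\ge t_0$, $r\ge s\vee1$ and $t\ge r^2$, applying \eqref{star} to
$\Phi(t,r)$ gives
\[
t^\theta\Phi(t,s)=Pr^\theta\Phi(r,s)+O(r^{-c}/\rho(s)).
\]
So $\Psi(s)$ exists and has range in $\HH$. The choice $r=\sqrt t$ gives
\eqref{psi1} for $s\le\sqrt t$. Formula \eqref{star} gives \eqref{psi2}, and
then \eqref{psi1} for $s>\sqrt t$. Finally, $\Psi(s)$ commutes with
permutations of the chunks. So $\Psi(s)e_F$ is a symmetric vector of $\HH$,
and hence is zero.
\end{proof}

The next lemma says that an early imbalance is not forgotten. It is proved in
the Appendix.

\begin{lemma}\label{memory}
Assume (I) or (II), and that $n=2$ or $\gamma\ge\beta$. Then
$|\Psi(s)(e_{\{1\}}-e_{\{2\}})|\ge c/\rho(s)$ for $t_0\le s\le1$.
\end{lemma}

\section{Diffusion approximation over long times}\label{diff}

The diffusion approximation of \cite{KKS,Kurtz} holds on bounded time
intervals. We extend it until the fluctuations become comparable with the
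population that remains. Put $U_t=X_t/N-x_t$. Since $q$ is quadratic,
\begin{equation}\label{U}
dU_t=\big(Dv(x_t)U_t+q(U_t)\big)\,dt+dM_t,\qquad U_{t_0}=0 .
\end{equation}
For $t\ge1$ define
\[
\Sigma(t)^2=\frac1m+\frac1N\int_1^ts^{2\theta-2}\,ds .
\]

\subsection{An a priori bound}
Given a horizon $T=T_N\ge1$, let
\[
\epsilon=T^{1-\theta}\Sigma(T),\qquad
\tau=\inf\{t:|U_t|>\rho(t)T^{\theta-1}\},\qquad\Omega=\{\tau>T\}.
\]

\begin{lemma}\label{apriori}
We have $\Prob(\Omega^c)\le C\epsilon^2$, and $|X_T|\le CN/T$ on $\Omega$. For
$t\le T$,
\begin{equation}\label{moments}
\E[|U_t|^2;t<\tau]\le C\rho(t)^2\Sigma(T)^2,\qquad
\E[|\Gamma(X_t/N)|;t<\tau]\le
\begin{cases}Ce^{\beta t},&t<1,\\ Ct^{-2},&t\ge1.\end{cases}
\end{equation}
Also $\E[X^F_T;\Omega]\le CN/T^2$, and in case (I)
$\E[V(X_T);\Omega]\le CNT^{-1-c}$.
\end{lemma}

\begin{proof}
Let $t\le T$ and $t<\tau$. If $t<1$, there are at most $CNe^{\beta t}$ nonempty
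peers. If $t\ge1$, then $|U_t|\le1/t$ and $|X_t|\le CN/t$, so seeds are created
at rate at most $CN/t^2$. Dynkin's formula for $e^{\delta t}X^F_t$ gives
$\E[X^F_t;t<\tau]\le CN/t^2$. These facts prove the bound on $\Gamma$.

By \eqref{diss} and \eqref{U}, the drift of $\langle U,U\rangle/\rho^2$ is at
most
\[
C\big(\chi+|U|\big)\frac{\langle U,U\rangle}{\rho^2}
+\frac{C\,|\Gamma(X/N)|}{N\rho^2}.
\]
Before $\tau$ we have $|U|\le\rho T^{\theta-1}$, and
\begin{equation}\label{intrho}
\int_{t_0}^T\rho(t)\,dt\le CT^{1-\theta}.
\end{equation}
The expected integral of the last term of the drift, up to $T\wedge\tau$, is at
most $C\Sigma(T)^2$. Gronwall's lemma, applied on $[t_0,1]$ and then on
$[1,T]$, gives
\[
\E\big[|U_{t\wedge\tau}|^2/\rho(t\wedge\tau)^2\big]\le C\Sigma(T)^2\qquad(t\le T).
\]
This proves the first bound in \eqref{moments} and, by Markov's inequality, the
bound on $\Prob(\Omega^c)$.

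In case (I), each young peer gains a chunk at rate at least
$\mu N^{-1}\sum_iX^{F-i}$. So for $1\le t<\tau\wedge T$ the drift of $V(X_t)$ is
at most
\[
-(1-\omega)\mu\big(np_*/t-Ct^{-1-c}-\rho(t)T^{\theta-1}\big)V(X_t).
\]
Since $(1-\omega)\mu np_*>1$, the last claim follows from \eqref{intrho} and
Dynkin's formula.
\end{proof}

\subsection{The variance of the imbalance}
From here to the end of the section we assume (I) or (II). A
permutation-invariant covariance matrix on $\HH$ is a multiple of $\Pi$. We may
therefore define $\sigma(t)\ge0$ by
\[
\sigma(t)^2\,\Pi=\frac1N\int_{t_0}^t\Psi(s)\Gamma(x_s)\Psi(s)^\top ds .
\]

\begin{lemma}\label{variance}
Let $1\le s\le t$.
\begin{enumerate}
\item[(i)] $\sigma(t)\le C\Sigma(t)$, and
$\sigma(t)^2-\sigma(s)^2\le C(\Sigma(t)^2-\Sigma(s)^2)$.
\item[(ii)] If $n=3$, then $\sigma(t)^2=\dfrac{\log t}{4\gamma N}+O(1/m)$.
\item[(iii)] If $n=2$ or $\gamma\ge\beta$, then $\sigma(1)^2\ge c/m$.
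\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{path} and $|\Psi|\le C/\rho$.

For (ii), $\theta=1/2$, and for $s\ge1$ the integrand is
$s^{-1}(P\Gamma_0(p)P^\top+O(s^{-c}))$. At $p$ the only jumps are
$2e_F-e_{F-i}-e_{F-j}$, each with rate $\gamma p_*^2=1/(4\gamma)$. The projection
$P$ sends this jump to $\Pi e_{F-k}$, where $k$ is the third chunk. Hence
$P\Gamma_0(p)P^\top=\Pi/(4\gamma)$.

For (iii), let $s\in[t_0,t_0+1]$. The jumps $e_{\{1\}}-e_\emptyset$ and
$e_{\{2\}}-e_\emptyset$ each have weight at least $\beta z_0w/n\ge cm/N$ in
$\Gamma(x_s)$. By Lemma \ref{memory}, $\Psi(s)$ sends at least one of them to a
vector of norm at least $cN/m$. Taking traces gives
$\sigma(1)^2\ge cN^{-1}(m/N)(N/m)^2=c/m$.
\end{proof}

\subsection{The Gaussian approximation}

\begin{lemma}\label{clt}
Suppose that $T\to\infty$, that $T=o(N)$, and that $\epsilon$ and
$\sigma(T)/\Sigma(T)$ stay in a compact subset of $(0,\infty)$. Then, on $\Omega$,
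\[
\frac TNX_T=p+T^{1-\theta}\sigma(T)Z_N+R_N .
\]
Here $Z_N$ is $\HH$-valued, bounded in $L^2$, and converges in law to
$\mathcal N(0,\Pi)$, while $\E[|R_N|;\Omega]\le C\epsilon^2+o(1)$. The constant
$C$ does not depend on the choice of $T$.
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma(T)$ and $\sigma=\sigma(T)$. The hypotheses give
$\Sigma\to0$ and
\begin{equation}\label{late}
T^{2\theta-1}/N=\Sigma^2\,T/(N\epsilon^2)=o(\Sigma^2).
\end{equation}
Split the following integral at a small fixed multiple of $T$. By \eqref{late}
we find that, for every $c>0$,
\begin{equation}\label{I}
I:=\frac{T^{-c}}m+\frac1N\int_1^T(s/T)^cs^{2\theta-2}\,ds=o(\Sigma^2).
\end{equation}
By \eqref{U}, on $\Omega$ we have
\[
T^\theta U_T=\int_{t_0}^{T\wedge\tau}T^\theta\Phi(T,s)\,dM_s
+\int_{t_0}^{T\wedge\tau}T^\theta\Phi(T,s)q(U_s)\,ds .
\]
By \eqref{moments} and \eqref{intrho}, the second integral has $L^1$ norm at
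most $C\Sigma^2T^{1-\theta}$. By \eqref{psi1} and \eqref{moments}, replacing
$T^\theta\Phi(T,s)$ by $\Psi(s)$ in the first integral makes an error with
second moment at most $CI$.

Consider the martingale $\int_{t_0}^{t\wedge\tau}\Psi(s)\,dM_s$. If $\tau\le T$,
continue it after $\tau$ by an independent continuous Gaussian martingale with
covariation $\Pi\,d(\sigma(t)^2)$. Let $\sigma Z_N$ be its value at time $T$. The
continuation changes nothing on $\Omega$. Multiplying the two error bounds by
$T^{1-\theta}$, and using $Tx_T\to p$, gives the claim about $R_N$.

It remains to identify the limit of $Z_N$. Departures do not contribute to its
covariation, because $\Psi e_F=0$. Before $\tau$,
\[
|\Gamma_0(X_s/N)-\Gamma_0(x_s)|\le C|U_s|/(s\vee1)
\le C\rho(s)T^{\theta-1}/(s\vee1).
\]
So the terminal covariation of our martingale is
$\sigma^2\Pi+O(I)=\sigma^2(\Pi+o(1))$. Its jumps are bounded by
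$C(1/m+T^\theta/N)$. This is $o(\sigma)$, by \eqref{late} and
$1/m\le\Sigma^2$. We now use the martingale central limit theorem
\cite[Ch.~VIII]{JS} in the following form: if martingales start at zero, have
jumps bounded by constants tending to zero, and have terminal predictable
covariations converging in probability to a constant matrix, then their
terminal values converge to the centred normal law with that covariance.
\end{proof}

\section{The end of the epidemic}\label{end}

\subsection{A second fluid limit}
Once the population is $o(N)$, seeds leave too quickly to matter. We define a
final size $\Lambda(\xi)$ for two kinds of nonnegative vector $\xi$ with
$\xi^F=0$.

In case (I), let $\xi$ be supported on the last layer, with distinct
coordinates $b_1>\dots>b_n$ there. Put
\begin{equation}\label{prod}
\Lambda(\xi)=b_1^{2-n}\prod_{j=2}^n(b_1-b_j).
\end{equation}
This is the formula of \cite[Eq.~(13)]{HDWT}.

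In case (II), let $z=\xi^\emptyset>0$, and let $b_1>b_2$ be the two last-layer
coordinates. Put
\begin{equation}\label{integral}
\Lambda(\xi)=b_1-b_2+z\int_0^1
\Big(1+\frac{4b_1b_2}{(b_1-b_2)^2}\,s^g\Big)^{-1/2}ds .
\end{equation}

\begin{lemma}\label{endgame}
Let $K\to\infty$ with $K=o(N)$. Start the chain from states $X$ with
$X/K\to\xi$, where $\xi$ is as above. Then $L_N/K\to\Lambda(\xi)$ in probability.
\end{lemma}

\begin{proof}
Each peer spends mean time at most $1/\delta$ as a seed. So the total number $W$
of downloads from seeds satisfies $\E W\le\beta|X|^2/(N\delta)=o(K)$. Speed up
time by $N/K$ and divide the leecher counts by $K$. Apart from a term bounded by
$2W/K$, the resulting process has drift $\hat q$, where $\hat q$ is $q$ with the
seed coordinate of its argument and of its value set to zero. Its martingale
part has variance $O(1/K)$ on bounded intervals. By the inequalities of Doob and
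Gronwall, it converges on bounded intervals to the solution of
$\dot\xi=\hat q(\xi)$.

We check that this solution tends to $\Lambda(\xi)e_A$, where $A$ is the label
carrying $b_1$. In case (I), $\dot b_i=-\gamma b_i\sum_{j\ne i}b_j$, and so
$\frac d{dt}\log(b_1-b_j)=-\gamma\sum_{k\ne1,j}b_k$. Summing over $j\ge2$ shows
that \eqref{prod} is conserved. All the $b_i$ decrease, at most one has a
positive limit, and $b_1\ge\Lambda$ throughout. The assertion follows.

In case (II), put $\Delta=b_1-b_2$ and $u=b_1+b_2$. Then
\[
\dot z=-\beta zu,\qquad\dot\Delta=\beta z\Delta,\qquad
\tfrac d{dt}(b_1b_2)=b_1b_2(2\beta z-\gamma u).
\]
Thus $b_1b_2/(\Delta^2z^g)$ is conserved. Since $\Delta$ increases and is
bounded, $z$ and $b_2$ tend to zero. Integrating
$d\Delta/dz=-(1+4b_1b_2/\Delta^2)^{-1/2}$ gives \eqref{integral}.

Now fix $\eta>0$. At a sufficiently large fixed time, with probability tending
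to one, the number of $A$-peers is within $\eta K$ of $\Lambda K$ and there are
at most $\eta K$ other leechers. An $A$-peer can then complete the file only by
downloading from a seed or by swapping with one of those other leechers. Each
of them swaps at most $n$ times. Hence
\[
(\Lambda-(n+1)\eta)K-W\le L_N\le(\Lambda+2\eta)K. \qedhere
\]
\end{proof}

Put $\nu=1/(2-2\theta)$. This equals $(n-1)/2$ in case (I) and $\beta/\gamma$ in
case (II). Let $h$ have last-layer coordinates $h_1>\dots>h_n$ and $h^F=0$, and in
case (I) let it be supported on the last layer. Then, locally uniformly in $h$,
\begin{equation}\label{small}
\lim_{s\downarrow0}\frac{\Lambda(p+sh)}{s^{2\nu}}=\Lambda_0(h):=
\begin{cases}
p_*^{2-n}\prod_{j\ge2}(h_1-h_j)&\text{in case (I)},\\
c_g\,(h_1-h_2)^{2/g}&\text{in case (II)}.
\end{cases}
\end{equation}
The first case is immediate. The second follows by rescaling the variable of
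integration in \eqref{integral}, with
$c_g=p^\emptyset\beta^{2/g}\int_0^\infty(1+s^g)^{-1/2}ds$. This integral is finite
because $g>2$.

\subsection{Proof of the upper bounds}
For all parameter values, put
\[
\ell_N=Nm^{-\nu}+\one(\theta=\tfrac12)\log N+1,\qquad T_*=N/\ell_N,\qquad
\epsilon_*=T_*^{1-\theta}\Sigma(T_*).
\]
In case (I) this is the $\ell_N$ of Theorem \ref{main}. In the other cases
$\theta<0$, so $\nu<1/2$ and $\ell_N\sim Nm^{-\nu}$. Note that $T_*\to\infty$.

We have $\epsilon_*\le C$. Indeed, $T_*\le m^\nu$ gives $T_*^{2-2\theta}/m\le1$.
The other term of $\epsilon_*^2$ is $O(m/N)$ if $\theta<1/2$, is
$T_*(\log T_*)/N\le1$ if $\theta=1/2$, and is $O(T_*/N)$ if $\theta>1/2$.

Take $T=\eta T_*$ with $\eta\in(0,1)$ fixed, so that
$\epsilon\le C\eta^{1-\theta}$. Since $L_N\le|X_T|$, Lemma \ref{apriori} gives
\[
\limsup_{N\to\infty}\Prob(L_N>C\ell_N/\eta)\le C\eta^{2-2\theta}.
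\]
This proves Theorem \ref{main}(a) and Theorem \ref{all}.\qed

\subsection{Proof of the limit laws}
Assume the hypotheses of Theorem \ref{main}(b), Theorem \ref{main}(c) or Theorem
\ref{fast}. Then $\ell_N\to\infty$, so $T_*=o(N)$. Also $\epsilon_*\ge c$. For
$\theta\ne1/2$ this holds because $T_*\sim m^\nu$, and for $\theta=1/2$ because
\[
\epsilon_*^2=(N/m+\log N-\log\ell_N)/\ell_N\to1 .
\]
Thus \eqref{late} holds at $T_*$.

Next, $\sigma(T_*)\ge c\Sigma(T_*)$. If $\theta\ne1/2$, then
$\Sigma(T_*)^2\le C/m$, using \eqref{late} when $\theta>1/2$, and Lemma
\ref{variance}(iii) applies. If $\theta=1/2$, we combine parts (ii) and (iii) of
that lemma. Under the hypothesis of Theorem \ref{main}(c), part (ii) alone
suffices. Hence
\[
\lambda_N:=T_*^{1-\theta}\sigma(T_*)
\]
is bounded away from $0$ and $\infty$. By passing to subsequences we may assume
that $\lambda_N\to\lambda$.

Again take $T=\eta T_*$, and let $K=N/T=\ell_N/\eta$. By \eqref{late} and Lemma
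\ref{variance}(i), $\Sigma(T)\sim\Sigma(T_*)$ and $\sigma(T)\sim\sigma(T_*)$. So
Lemma \ref{clt} applies. By Lemma \ref{apriori}, the seed coordinate of $X_T/K$
tends to zero in probability on $\Omega$, and in case (I) so do its young
coordinates. Let $\xi_N$ be $X_T/K$ with these coordinates set to zero, and write
$\xi_N=p+\eta^{1-\theta}h_N$. Then
\begin{equation}\label{hN}
\limsup_{N\to\infty}\E\big[|h_N-\lambda Z_N|;\Omega\big]\le C\eta^{1-\theta},
\qquad\Prob(\Omega^c)\le C\eta^{2-2\theta}.
\end{equation}

A vector $Z$ with law $\mathcal N(0,\Pi)$ almost surely has distinct last-layer
coordinates. Given $\eta'>0$, we can therefore choose a compact set $\mathcal C$
of vectors $h$ as in \eqref{small}, in any order of the chunks, such that for all
small $\eta$
\[
\liminf_{N\to\infty}\Prob(\Omega\cap\{h_N\in\mathcal C\})\ge1-\eta' .
\]
Lemma \ref{endgame} holds along every convergent sequence of starting states,
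and $\Lambda$ is continuous. So its conclusion is uniform on the compact set
$p+\eta^{1-\theta}\mathcal C$. By the Markov property, on the above event,
\[
L_N/\ell_N=\eta^{-1}\Lambda(p+\eta^{1-\theta}h_N)+o_{\Prob}(1).
\]
Let $N\to\infty$, then $\eta\to0$, and then $\eta'\to0$. Since
$(\eta^{1-\theta})^{2\nu}=\eta$, formulas \eqref{small} and \eqref{hN} give
\[
L_N/\ell_N\Rightarrow\lambda^{2\nu}\Lambda_0(Z).
\]
The gaps between the coordinates of $Z$ are distributed as those between
$G_1,\dots,G_n$. This proves Theorem \ref{main}(b), with
$c_N=p_*^{2-n}\lambda_N^{n-1}$, and Theorem \ref{fast}, with
$c_N=c_g\lambda_N^{2/g}$.

In the setting of Theorem \ref{main}(c), $\ell_N\sim\log N$, and Lemma
\ref{variance}(ii) gives $\lambda_N^2\to1/(4\gamma)$. As $p_*^{-1}=2\gamma$, the
limit is $\frac12\Xi_3$.\qed

\section{Final remarks and open problems}\label{final}

\subsection{Fast swaps}
For $n\ge3$ and $\gamma\ge\beta n/(n-1)$, and for $n=2$ and $\gamma=2\beta$, we
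have proved only Theorem \ref{all}. Above the threshold we expect the fluid path
to approach a profile $p/t$ that charges every leecher layer. As in Theorem
\ref{fast}, the exponent should then be determined by an eigenvalue of the
linearisation at $p$.

\subsection{Slow swaps}
For $n\ge3$ and $\gamma<\beta$, parts (a) and (c) of Theorem \ref{main} hold, but
we have not proved part (b). The only missing step is Lemma \ref{memory}, whose
proof uses the sign of $\gamma-\beta$.

\subsection{The bounded regime}
When $L_N$ is tight we have not identified a limit law. It would also be useful
to let $n$ grow with $N$, and to find how many chunks are needed when the number
of seeds is bounded.

\appendix
\section{Sign calculation: proof of Lemma \ref{memory}}

If $n=2$, then $e_{\{1\}}-e_{\{2\}}$ is an eigenvector of $Dv(x_t)$ with
eigenvalue $\beta(z_0-w)$. By Lemma \ref{path} this equals
$\dot\rho/\rho+O(\chi)$, which proves the claim.

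Let $n\ge3$ and $\beta\le\gamma<\beta n/(n-1)$. Denote chunks $1,2$ by $a,b$, and
put $F'=F-a-b$. For $B\subset F'$ let $f_B=e_{B+a}-e_{B+b}$. These vectors span
the space on which the transposition of $a$ and $b$ acts as $-1$, and this space
is invariant under $Dv(x_t)$. We show that, in this basis, $Dv(x_t)$ has
nonnegative off-diagonal entries.

For $B'\ne B$, the coefficient of $f_{B'}$ in $Dv(x_t)f_B$ is the coordinate of
the latter at $B'+a$. By \eqref{drift} it is a sum of four kinds of term.
\begin{enumerate}
\item The added $(B+a)$-peer gains a chunk and becomes $B'+a$. This term is
nonnegative. A $(B+b)$-peer can never have label $B'+a$.
\item A $B'$-peer copies $a$ from the $(B+a)$-peer. This term is nonnegative, and
a $(B+b)$-peer cannot supply $a$.
\item For $j\in B\cap B'$, a peer labelled $A=B'+a-j$ copies $j$. Let
$k=|B\setminus A|$, so that $1\le k\le n-2$. As $A$ and $B+b$ are incomparable,
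the contribution is
\[
x^A\Big(\frac{\kappa(A,B+a)}k-\frac\gamma{k+1}\Big)
\ge x^A\Big(\frac\beta k-\frac\gamma{k+1}\Big)\ge0 .
\]
The last step uses $\gamma/\beta<n/(n-1)<(k+1)/k$.
\item A $(B'+a)$-peer copies some chunk and changes its label. The contribution
is $x^{B'+a}\big(\gamma-\kappa(B'+a,B+a)\big)$, which is nonnegative because
$\gamma\ge\beta$.
\end{enumerate}
For $B=\emptyset$ and $B'=F'$, the fourth term equals $\gamma x^{F-b}$.

It follows that all coefficients of $\Phi(t,s)f_\emptyset$ are nonnegative, and we
may bound them from below by discarding off-diagonal terms. All entries of the
matrix are bounded. By the proof of Lemma \ref{lin}, the diagonal entry at
$f_\emptyset$ is $\beta+O(e^{\beta t})$ for $t\le1$. The diagonal entry at
$f_{F'}\in\HH$ is $-\theta/t+O(t^{-1-c})$ for $t\ge1$.

By Lemma \ref{path} there is a constant $t_1\ge1$ such that $x_t^{F-b}\ge c$ on
$[t_1,t_1+1]$. For $s\le1$, the coefficient of $f_\emptyset$ is at least
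$c/\rho(s)$ throughout $[1,t_1+1]$. Through the entry $\gamma x^{F-b}$, it makes
the coefficient of $f_{F'}$ at least $c/\rho(s)$ at time $t_1+1$. From then on
that coefficient is at least $ct^{-\theta}/\rho(s)$. Multiplying by $t^\theta$ and
letting $t\to\infty$ completes the proof.\qed

\end{document}
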